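# A sharp level-independent convergence rate of multigrid methods for planar two-obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For quadratic two-obstacle problems in the plane, Badea has bounded the global convergence rate of the standard monotone multigrid V-cycle by $1-1/(1+CJ^3)$, where $J$ is the number of levels. We determine how far this estimate can be improved when the data are regular. We consider the Dirichlet energy on uniformly refined meshes of a polygon, with the load in $L^2$ and with the obstacles and the initial function in $H^2\cap H^1_0$. After $n$ cycles of the unmodified method, the error is at most $C\exp(-c(n^{1/3}+n/J^2))$. In particular, it tends to zero uniformly in $J$. We then construct a single problem and a single initial function, of any prescribed finite smoothness, for which the reverse inequality holds, with other constants, for all $n$ and all large $J$. The obstacles of this example coincide outside a sequence of rings. Both results extend to Badea's three additive and hybrid variants, with $n$ multiplied by the damping factor. In three dimensions, a second example shows that no bound independent of $J$ can decay faster than algebraically.

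**Keywords:** variational inequalities, two-obstacle problems, monotone multigrid methods, lower bounds, regularity of iterates

**AMS subject classification:** 65N55, 65N30, 65K15

## 1 Introduction

Monotone multigrid methods for obstacle problems go back to Mandel [13] and Kornhuber [11], and are surveyed by Gräser and Kornhuber in [9]. Once the contact set has been identified, they reduce to linear methods of the kind studied by Kornhuber and Yserentant in [12], and this gives asymptotic rates. Tai obtained global rates for a constraint decomposition method in [17]. For an extension of that method, Bueler and Farrell [5] have observed nearly mesh-independent convergence in computations.

In [1] (see also [2] and [3]), Badea estimated the global rate of four multigrid algorithms for two-obstacle problems. For quadratic functionals in the plane, his bound is $1-1/(1+CJ^3)$ for the two algorithms which are multiplicative over the levels, and $1-1/(1+CJ^4)$ for the other two. In three dimensions, the power of $J$ is replaced by an exponential. Recently, Park [15] found the sharp dependence on the mesh size of the contraction factor of monotone multigrid. That factor describes one cycle, in the worst case over all loads and initial iterates. Since it tends to one as the mesh is refined, it does not tell us whether, for a fixed continuous problem, a number of cycles independent of the mesh suffices to reach a given accuracy.

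We answer this question for the Dirichlet energy in the plane, with an $L^2$ load and with $H^2$ obstacles and initial function. Let $t$ be the damping factor of the algorithm, so that $t=1$ for the standard V-cycle, and let

$$\Theta=(tn)^{1/3}+tn/J^2 .$$

We prove that the error after $n$ cycles is at most $Ce^{-c\Theta}$. We also construct one example on which it is at least $ce^{-C\Theta}$, simultaneously for all $n$, all large $J$ and all four algorithms. Thus $O(k^3)$ V-cycles give $k$ correct digits on every mesh, and the exponent 3 cannot be lowered. The new parts are the term $(tn)^{1/3}$ and the lower bound along the whole sequence of iterates of a fixed problem. In view of [15], we claim no novelty for the one-cycle estimate behind the term $tn/J^2$.

The upper bound rests on a regularity theorem: the iterates remain bounded in a discrete $H^{1+\varepsilon}$ norm, uniformly in $n$ and $J$. This small gain is in the spirit of Meyers [14], and we exploit it by a logarithmic interpolation argument like that of Brezis and Gallouët [4]. For the lower bound, we combine a similar estimate for the adjoint iteration with Lidskii's completeness theorem.

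Section 2 recalls the algorithms and states the results. Section 3 proves the regularity of the iterates and the upper bound. Section 4 constructs the examples, including a three-dimensional one, and compares the rates. The Appendix, Section 5, contains a lemma on non-selfadjoint operators.

## 2 Algorithms and convergence results

Let $\Omega\subset\mathbf R^2$ be a bounded Lipschitz polygon with a triangulation $\mathcal T_1$, and let $\mathcal T_{j+1}$ be obtained from $\mathcal T_j$ by joining the midpoints of the edges. We write $h_j=2^{-j}$. After scaling, $\operatorname{diam}\Omega\le3$ and the triangles of $\mathcal T_j$ have diameter at most $2h_j$.

We denote by $V_j\subset H_0^1(\Omega)$ the linear finite element space, by $\mathcal N_j$ the set of interior nodes, by $\phi_{jx}$ the nodal basis functions, and by $\Pi_j$ the nodal interpolation. Functions are extended by zero outside $\Omega$, and $\mathbb B(x,\varrho)$ is a closed disc. We write $\|\cdot\|_0$ for the $L^2$ norm, $a(v,v')=\int\nabla v\cdot\nabla v'$ and $|v|_1^2=a(v,v)$.

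Let $f\in L^2(\Omega)$, and let $\Phi\le U\le\Psi$ belong to $H^2(\Omega)\cap H^1_0(\Omega)$. We put

$$\varphi=\Pi_J\Phi,\quad \psi=\Pi_J\Psi,\quad u^0=\Pi_JU,\quad R=\|f\|_0+\|\Phi\|_{H^2}+\|\Psi\|_{H^2}+\|U\|_{H^2}.$$

The discrete solution $u$ minimizes

$$F(v)=\tfrac12a(v,v)-\int fv\quad\text{over}\quad K=\{v\in V_J:\varphi\le v\le\psi\}.$$

For $z\in V_{j+1}$, the function $I_{h_j}z\in V_j$ takes at $x\in\mathcal N_j$ the value nearest to zero among the values of $z$ on $\operatorname{supp}\phi_{jx}$. At every point, it lies between $0$ and $z$.

We divide each $\mathcal N_j$ into at most $I$ ordered classes, so that no edge joins two nodes of the same class, and we fix $r,s\in(0,1]$. These choices are the same in every cycle. The algorithms of [1], with their original numbers, correspond to the following parameters.

| Algorithm | over the levels | on a level | $\tau$ | $t$ |
|---|---|---|---|---|
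| 2.1 | multiplicative | multiplicative | $1$ | $1$ |
| 2.2 | multiplicative | additive | $r/I$ | $r/I$ |
| 2.3 | additive | multiplicative | $0$ | $s/J$ |
| 2.4 | additive | additive | $0$ | $rs/(IJ)$ |

**Algorithms 2.1–2.4.** *Given $v=u^n\in K$, compute $w_j=\sum_xw_{jx}\phi_{jx}$ for $j=J,\dots,1$ as follows. The level obstacles are $\varphi_J=\varphi-v$, $\psi_J=\psi-v$ and, for $j<J$,*

$$\varphi_j=I_{h_j}(\varphi_{j+1}-\tau w_{j+1}),\qquad \psi_j=I_{h_j}(\psi_{j+1}-\tau w_{j+1}).$$

*The number $w_{jx}\in[\varphi_j(x),\psi_j(x)]$ minimizes*

$$F\Big(v+\tau\sum_{k>j}w_k+w'+w_{jx}\phi_{jx}\Big).\tag{2.1}$$

*Here $w'$ is the sum of the corrections from the preceding classes of level $j$ in Algorithms 2.1 and 2.3, and $w'=0$ in the other two. Finally, $u^{n+1}=v+t\sum_jw_j$.*

By Proposition 3.1 in [1], we have $\varphi_j\le0\le\psi_j$, and the iterates stay in $K$. Throughout, $c$ and $C$ are positive constants independent of $n$, $J$, the algorithm, the classes, $r$ and $s$.

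**Theorem 2.1.** *Under the above assumptions, there are $c$ and $C$, depending only on $\mathcal T_1$, such that each of the four algorithms satisfies*

$$\tfrac12|u^n-u|_1^2\le F(u^n)-F(u)\le CR^2\exp\Big(-c\Big[(tn)^{1/3}+\frac{tn}{J^2}\Big]\Big),\qquad n\ge0.$$

**Theorem 2.2.** *Let $\Omega=(-1,1)^2$, and let $\mathcal T_j$ be the grid of step $h_j$ cut by the diagonals parallel to $(1,1)$. For every integer $m\ge2$, there are functions $0\le U\le\Psi$ in $C^m_c(\Omega)$ and constants $J_0,c,C$ with the following property. If $f=0$ and $\Phi=-\Psi$, then each of the four algorithms satisfies*

$$|u^n-u|_1\ge c\exp\Big(-C\Big[(tn)^{1/3}+\frac{tn}{J^2}\Big]\Big)\qquad\text{for all }n\ge0,\ J\ge J_0.$$

The algorithms are defined in the same way in three dimensions, but Theorem 2.1 fails there.

**Theorem 2.3.** *Let $\Omega=(-1,1)^3$, with the nested Kuhn triangulations of step $h_j$. For every integer $m\ge2$, there are $0\le\Psi\in C_c^m(\Omega)$ and $c>0$ with the following property. If $f=0$ and $U=-\Phi=\Psi$, then each of the four algorithms satisfies*

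$$|u^n-u|_1\ge c(1+tn)^{-2m-2}\qquad\text{for }J\ge12,\ tn\le c\,2^{J/2}.$$

We first write a cycle in the generating system of all the nodal functions, as Griebel [10] does for linear problems. For a vector $z=(z_{jx})$, let $z_j=\sum_xz_{jx}\phi_{jx}$ and $Pz=\sum_jz_j$. We denote by $[z_j]$ and $[z]$ the Euclidean norms of the coefficients. The adjoint of $P$ is given by $(P^*v)_{jx}=a(v,\phi_{jx})$.

Let $\mathcal A=P^*P$, with level blocks $\mathcal A_{jk}$ and diagonal $D$. We define a matrix $M$ by $M_{jk}=\tau\mathcal A_{jk}$ for $k>j$ and $M_{jk}=0$ for $k<j$. The block $M_{jj}$ is the lower triangular part of $\mathcal A_{jj}$, including the diagonal, for Algorithms 2.1 and 2.3. For the other two algorithms it is the diagonal of $\mathcal A_{jj}$.

**Lemma 2.1.** *Let $v=u^n$, $\rho_{jx}=\langle F'(v),\phi_{jx}\rangle$ and $\xi=\rho+Mw$. Then, in any dimension,*

$$\xi_{jx}(z-w_{jx})\ge0\ \text{ for }z\in[\varphi_j(x),\psi_j(x)],\quad\text{and in particular }\xi_{jx}w_{jx}\le0,\tag{2.2}$$

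$$M+M^T-t\mathcal A\ge D,\tag{2.3}$$

$$F(u^n)-F(u^{n+1})\ge t\big(|\xi\cdot w|+\tfrac12w\cdot Dw\big).\tag{2.4}$$

*Proof.* Inequality (2.2) is the optimality condition for (2.1). Let $\mathcal A_0$ be the block diagonal of $\mathcal A$. For the four algorithms, the left side of (2.3) equals, respectively,

$$D,\qquad 2D-t\mathcal A_0,\qquad D+\mathcal A_0-t\mathcal A,\qquad 2D-t\mathcal A .$$

The Cauchy–Schwarz inequality gives $\mathcal A_0\le ID$ and $\mathcal A\le J\mathcal A_0$, so (2.3) follows. Finally, the left side of (2.4) equals $t(-\xi\cdot w+w\cdot Mw-\frac t2w\cdot\mathcal Aw)$. □

We also need the set $\mathcal D_j(x)$ of finest nodes on which a level obstacle depends. If $j=J$ or $x\in\partial\Omega$, we put $\mathcal D_j(x)=\{x\}$. Otherwise, $\mathcal D_j(x)$ is the union of the sets $\mathcal D_{j+1}(y)$ over the nodes $y$ of $\mathcal T_{j+1}$ in $\operatorname{supp}\phi_{jx}$. It is contained in $\mathbb B(x,4h_j)$.

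If $z_J\in V_J$ and $z_j=I_{h_j}(z_{j+1}-\tau w_{j+1})$ for $j<J$, induction gives

$$\min_{\mathcal D_j(x)}z_J-b\le z_j(x)\le\max_{\mathcal D_j(x)}z_J+b,\qquad b=\sum_{k>j}\ \max_{|y-x|\le4h_j}|w_{ky}|.\tag{2.5}$$

## 3 Regularity of the iterates and the upper bound

Let $E_k$ be the averaging operator over the triangles of $\mathcal T_k$, with $E_0=0$. For $v\in V_J$, the fields $d_kv=(E_k-E_{k-1})\nabla v$, $1\le k\le J$, form an orthogonal decomposition of $\nabla v$. For $0<\varepsilon\le1/4$, we put $\omega_k=4^{\varepsilon k}$ and

$$(v,v')_*=\sum_k\omega_k(d_kv,d_kv')_{L^2},\qquad\|v\|_*^2=(v,v)_*,\qquad[z]_*^2=\sum_j\omega_j[z_j]^2 .$$

We write $\omega z$ for the vector $(\omega_jz_{jx})$. Until $\varepsilon$ is fixed, only the constants denoted by $c_\varepsilon$ and $C_\varepsilon$ depend on it.

The Poincaré inequality and the interpolation estimate give $\|d_k\varphi\|_0\le Ch_k\|\Phi\|_{H^2}$, and similarly for $\psi$ and $u^0$. Hence

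$$\|\varphi\|_*+\|\psi\|_*+\|u^0\|_*\le CR .$$

The first lemma is a weighted form of the strengthened Cauchy–Schwarz inequality (see [18]).

**Lemma 3.1.** *For $v\in V_J$ and any vector $z$,*

$$\|Pz\|_*\le C[z]_*,\qquad[P^*v]_*\le C\|v\|_*,\tag{3.1}$$

$$|\omega z\cdot P^*v-(v,Pz)_*|\le C\varepsilon\|v\|_*[z]_* .\tag{3.2}$$

*Let $N$ be one of $M$, $M^T$, $2M-t\mathcal A$, or a principal submatrix of one of them. Then, for small $\varepsilon$,*

$$[Nz]_*\le C[z]_*,\qquad\omega z\cdot Nz\ge c[z]_*^2 .\tag{3.3}$$

*These inequalities also hold for $\varepsilon=0$.*

*Proof.* Let $k\le j$ and $T\in\mathcal T_k$. By the divergence theorem, $|\int_T\nabla z_j|\le Ch_j\sum_{x\in\partial T}|z_{jx}|$, and this sum has at most $C2^{j-k}$ terms. Therefore

$$\|d_kz_j\|_0\le C2^{-(j-k)/2}[z_j]\quad(k\le j),\qquad d_kz_j=0\quad(k>j).$$

Young's inequality for convolutions gives (3.1). The difference in (3.2) equals $\sum_{k<j}(\omega_j-\omega_k)(d_kv,d_kz_j)_{L^2}$, and

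$$\omega_j-\omega_k\le C\varepsilon(j-k)2^{(j-k)/4}(\omega_j\omega_k)^{1/2}.$$

This proves (3.2).

The blocks of $N$ have norms at most $C2^{-|j-k|/2}$. Consequently, $\|N\|\le C$ and $\|\omega^{1/2}N\omega^{-1/2}-N\|\le C\varepsilon$. In the plane, the diagonal entries of $D$ are bounded below, so $z\cdot Nz\ge c[z]^2$ by (2.3). This gives (3.3). □

We next introduce local averages. Let $\eta\ge0$ be smooth and radial, with integral one and support in $1/2\le|y|\le1$, and let $\eta_k=h_k^{-2}\eta(\cdot/h_k)$. We write $Q_kv=\eta_k*v$ for $k\le J$, and $Q_{J+1}v=v$.

The radial solution of $-\Delta G=\eta_1-\eta_0$ which vanishes for $|y|\ge1$ satisfies $-2\pi\varrho G'(\varrho)=\int_{\varrho<|y|<2\varrho}\eta$. Thus $G$ is smooth and nonnegative, and $\nabla G$ is supported in $1/4\le|y|\le1$. We have

$$(Q_{k+1}-Q_k)v(y)=a(v,G_{ky}),\qquad G_{ky}=G((\cdot-y)/h_k),\quad k<J.\tag{3.4}$$

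We also put $S_0=0$, $S_Jv=v$, and $S_jv=\sum_{x\in\mathcal N_j}Q_jv(x)\phi_{jx}$ for $0<j<J$. These operators preserve order.

Let $\kappa=300$, and let $\alpha(v;y,\varrho)=\min_{q\in\mathbf R^2}\|\nabla v-q\|_{L^2(\mathbb B(y,\varrho))}$. For $x\in\mathcal N_j$ and $j\le k\le J$, we define

$$\alpha_j(v;x)=\alpha(v;x,2\kappa h_j),\qquad\alpha_{jk}(v;x)=\max_{|y-x|\le\kappa h_j}\alpha(v;y,3h_k),$$

$$\lambda_j(v;x)=h_j^{-1}\min_{p\text{ affine}}\|v-p\|_{L^2(\mathbb B(x,\kappa h_j))},$$

$$\bar\alpha_k(v)=\sum_{i\le k}2^{-(k-i)/2}\|d_iv\|_0+\Big(\sum_{i>k}\|d_iv\|_0^2\Big)^{1/2}.$$

Then $\alpha_{jk}\le\alpha_j$, and $\lambda_j\le C\alpha_j$ by the Poincaré inequality.

**Lemma 3.2.** *For $v\in V_J$,*

$$\sum_{x\in\mathcal N_j}\alpha_j(v;x)^2\le C\bar\alpha_j(v)^2,\quad\sum_{x\in\mathcal N_j}\alpha_{jk}(v;x)^2\le C\bar\alpha_k(v)^2,\quad\sum_k\omega_k\bar\alpha_k(v)^2\le\frac C\varepsilon\|v\|_*^2,\tag{3.5}$$

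$$|(Q_{k+1}-Q_k)v(y)|\le C\alpha(v;y,3h_k)\le C\bar\alpha_k(v),\qquad k\le J,\tag{3.6}$$

$$|(S_j-S_{j-1})v(x)|\le C\lambda_j(v;x),\qquad\sum_j\sum_{x\in\mathcal N_j}\lambda_j(v;x)^2\le C|v|_1^2 .\tag{3.7}$$

*If a set $\mathcal O$ fills a fixed fraction of $\mathbb B(x,\kappa h_j)$, then*

$$|S_jv(x)|\le C\lambda_j(v;x)+Ch_j^{-1}\|v\|_{L^2(\mathcal O)}.\tag{3.8}$$

*Proof.* Consider a family of discs of radius at most $2\kappa h_k$ with bounded overlap. For $i\le k$, the field $d_iv$ is constant on each disc which meets no edge of $\mathcal T_i$. The other discs cover at most a fraction $C2^{i-k}$ of any triangle of $\mathcal T_i$. Hence the $\ell^2$ norm of $\alpha$ over the family is at most $C\bar\alpha_k(v)$. This proves the first two inequalities in (3.5) and the second one in (3.6). The last inequality in (3.5) follows from Young's inequality and $\sum_{k<i}\omega_k\le C\omega_i/\varepsilon$.

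For $k<J$, the first inequality in (3.6) follows from (3.4). For $k=J$, we use that $\nabla v$ is constant on each triangle and outside $\Omega$. Therefore the optimal $q$ satisfies $|\nabla v-q|\le Ch_J^{-1}\alpha(v;y,3h_J)$ on $\mathbb B(y,h_J)$. Since $Q_J$ reproduces affine functions, the inequality follows.

Let $p$ realize $\lambda_j(v;x)$. For $i=j,j-1$, we have $|S_iv-p|\le C\lambda_j(v;x)$ at the nodes of $\mathcal N_i$ in $\mathbb B(x,2h_j)$. By equivalence of norms on affine functions, $|p|$ is bounded on $\mathbb B(x,\kappa h_j)$ by the right side of (3.8). This proves (3.8). It also proves the first inequality in (3.7), unless $j=1$ or $x$ is the midpoint of an edge ending on $\partial\Omega$. In these two cases, we take $\mathcal O$ outside $\Omega$ and get $|p|\le C\lambda_j(v;x)$, which suffices.

The second inequality in (3.7) is the $L^2$ case of an estimate of Dorronsoro [7]. To verify it, sum the bound

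$$\sum_x\lambda_j(v;x)^2\le Ch_j^{-2}\|v-Q_jv\|_0^2+Ch_j^2|Q_jv|_{H^2}^2$$

over $j$ and use Plancherel's theorem. □

We now consider one cycle, starting from $v=u^n$. Let $\theta=P^*v-\xi$, that is,

$$\theta_{jx}=\int f\phi_{jx}-(Mw)_{jx},\qquad\text{so that}\quad[\theta]_*\le C([w]_*+R).\tag{3.9}$$

Let $\beta_{jk}(x)^2$ be the sum of $w_{ky}^2+\theta_{ky}^2$ over $y\in\mathcal N_k\cap\mathbb B(x,\kappa h_j)$. For an integer $\ell\ge1$, we put

$$\begin{aligned}W_{jx}={}&\ell\alpha_j(v;x)+\alpha_j(\varphi;x)+\alpha_j(\psi;x)\\&+\sum_{k=j}^J\Big(2^{-\ell}\alpha_{jk}(v;x)+\alpha_{jk}(\varphi;x)+\alpha_{jk}(\psi;x)+2^\ell\beta_{jk}(x)\Big).\end{aligned}$$

The level obstacles are built from local minima. The next lemma compares them with local averages. Its essential feature is the small factor $2^{-\ell}$ in the sum involving $v$.

**Lemma 3.3.** *With $C$ independent of $\ell$, we have, for all $x\in\mathcal N_j$,*

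$$Q_j(v-\varphi)(x)\le8|\varphi_j(x)|+CW_{jx},\qquad Q_j(\psi-v)(x)\le8\psi_j(x)+CW_{jx}.$$

*Proof.* By symmetry, it suffices to prove the first inequality. We write

$$g=v-\varphi,\quad g'=\psi-v,\quad\mu=Q_jg(x),\quad\Gamma=Q_j(g+g')(x)\ge\mu,\quad W=W_{jx}.$$

We assume that $|\varphi_j(x)|<\mu/8$ and $W<c_0\mu$, and we obtain a contradiction for a small constant $c_0$.

*Step 1.* Let $q$ realize $\alpha_j(g;x)\le W$. For $j\le k\le J$, we have $|\nabla Q_kg-q|\le Ch_k^{-1}W$ on $\mathbb B(x,\kappa h_j)$. Since $Q_jg\ge0$ on this disc, it follows that $\kappa h_j|q|\le\mu+CW$. Hence

$$h_k|\nabla Q_kg|\le\mu/300+CW\quad\text{on }\mathbb B(x,\kappa h_j).\tag{3.10}$$

The same inequality holds for $g+g'=\psi-\varphi$, with $\Gamma$ in place of $\mu$. By (3.6), this function differs from $Q_j(g+g')$ by at most $CW$ on the disc. Therefore

$$g+g'\ge0.9\,\Gamma-CW\ge0.8\,\Gamma\quad\text{on }\mathbb B'=\mathbb B(x,30h_j).\tag{3.11}$$

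In particular, $\mathbb B'\subset\Omega$. We call a point of $\mathbb B'$ *low* if $g\le\Gamma/4$ there, and *high* if $g'\le\Gamma/4$ there.

*Step 2.* Let $|y-x|\le16h_j$ and $j\le k\le J$. We show that

$$Q_kg(y)\le g(y)+CW\quad\text{if }\mathbb B(y,6h_k)\text{ contains no high point.}\tag{3.12}$$

We write $Q_kg(y)-g(y)=\sum_{i=k}^J(Q_i-Q_{i+1})(v-\varphi)(y)$. By (3.6), the terms containing $\varphi$ and the terms with $i>J-\ell$ contribute at most $CW$.

Let $i\le J-\ell$, and let $z\in\mathcal N_{i+\ell}$ satisfy $G_{iy}(z)>0$. If $\xi_{i+\ell,z}<0$, then $\psi_{i+\ell}(z)=w_{i+\ell,z}$ by (2.2). Then (2.5) gives a point within $4h_{i+\ell}$ of $z$ at which $g'\le W$. This would be a high point of $\mathbb B(y,6h_k)$. Consequently, $\xi_{i+\ell,z}\ge0$.

Since $P^*v=\xi+\theta$, and there are at most $C4^\ell$ such nodes,

$$-a(v,\Pi_{i+\ell}G_{iy})\le-\sum_zG_{iy}(z)\theta_{i+\ell,z}\le C2^\ell\beta_{j,i+\ell}(x).$$

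The function $G_{iy}-\Pi_{i+\ell}G_{iy}$ is supported in $\mathbb B(y,3h_i)$. Its gradient has mean zero and $L^2$ norm at most $C2^{-\ell}$. Hence (3.4) gives

$$(Q_i-Q_{i+1})v(y)\le C2^{-\ell}\alpha_{ji}(v;x)+C2^\ell\beta_{j,i+\ell}(x).$$

Summing over $i$ proves (3.12). The same proof gives (3.12) for $g'$, with "low" in place of "high".

*Step 3.* For $j\le k\le J$, a *$k$-pair* consists of a low point $y$ and a high point $y'$ such that $|y-y'|\le6h_k$ and both lie within $16h_j-6h_k$ of $x$. We show that there are no such pairs.

Otherwise, take a pair with $k$ maximal. If $k<J$, there is no high point within $6h_{k+1}$ of $y$ and no low point within $6h_{k+1}$ of $y'$, since either would give a $(k+1)$-pair. By Step 2 and (3.6), or by (3.6) alone if $k=J$,

$$Q_kg(y)\le\Gamma/4+CW,\qquad Q_kg'(y')\le\Gamma/4+CW .$$

Together with (3.11), this gives $Q_kg(y')-Q_kg(y)\ge0.3\,\Gamma-CW$. By (3.10), the same difference is at most $\Gamma/50+CW$. This is impossible for small $c_0$.

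*Step 4.* By (2.5), some $y\in\mathbb B(x,4h_j)$ satisfies $g(y)\le\mu/8+W$, and is therefore low. Since there is no $j$-pair, (3.12) gives $Q_jg(y)\le\mu/8+CW$. On the other hand, (3.10) gives $Q_jg(y)\ge0.9\mu-CW$. This is the required contradiction. □

**Proposition 3.1.** *For every sufficiently small $\varepsilon>0$, the iterates and the corrections of every cycle satisfy $\|u^n\|_*+[w]_*\le C_\varepsilon R$.*

*Proof.* We write $v=u^n$, $A=\|v\|_*$ and $B=[w]_*$.

*Step 1.* We estimate the vector $W=(W_{jx})$. For nonnegative numbers $b_k$, Young's inequality gives

$$\sum_j\omega_j\Big(\sum_{k\ge j}b_k\Big)^2\le C\varepsilon^{-2}\sum_k\omega_kb_k^2.$$

Also, $\sum_x\beta_{jk}(x)^2\le C([w_k]^2+[\theta_k]^2)$. By (3.5) and (3.9),

$$[W]_*\le C(\ell\varepsilon^{-1/2}+2^{-\ell}\varepsilon^{-3/2})A+C2^\ell\varepsilon^{-1}(B+R)+C\varepsilon^{-3/2}R .$$

With $\ell=\lceil\frac34\log_2(1/\varepsilon)\rceil$, this becomes

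$$[W]_*\le C\varepsilon^{-3/4}A+C\varepsilon^{-7/4}B+C_\varepsilon R.\tag{3.13}$$

*Step 2.* We decompose $v$. Starting from $\tilde v_0=0$, we define $\hat v_j,z_j,\tilde v_j\in V_j$ by the following rules at each $x\in\mathcal N_j$:

- $\hat v_j(x)$ is the point of $[S_j\varphi(x),S_j\psi(x)]$ nearest to $\tilde v_{j-1}(x)$;
- $z_{jx}$ is the point of $[8\varphi_j(x),8\psi_j(x)]$ nearest to $\hat v_j(x)-S_jv(x)$;
- $\tilde v_j(x)=\hat v_j(x)-z_{jx}$.

The value $\tilde v_j(x)$ lies between $\hat v_j(x)$ and $S_jv(x)$, so $S_j\varphi\le\tilde v_j\le S_j\psi$. It follows that $\hat z_j=\hat v_j-\tilde v_{j-1}$ satisfies

$$|\hat z_{jx}|\le|(S_j-S_{j-1})\varphi(x)|+|(S_j-S_{j-1})\psi(x)|.$$

By (3.7) and (3.5), we get $|\hat z_{jx}|\le CW_{jx}$ and $[\hat z]_*\le C_\varepsilon R$.

Since $\varphi_J\le\hat v_J-v\le\psi_J$, we have $\tilde v_J=v$. Therefore $v=P(\hat z-z)$.

For $j<J$, we claim that $|\tilde v_j(x)-S_jv(x)|\le CW_{jx}$. Indeed, if $\tilde v_j(x)<S_jv(x)$, then $z_{jx}=8\varphi_j(x)$, and Lemma 3.3 gives

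$$S_jv(x)-\tilde v_j(x)\le S_j(v-\varphi)(x)-8|\varphi_j(x)|\le CW_{jx}.$$

The other case is symmetric. Since $z_j=\hat z_j-(\tilde v_j-\tilde v_{j-1})$, the claim and (3.7) give $[z]_*\le C[W]_*$.

*Step 3.* We bound $A$ in terms of $B$. By (2.2), $-\xi_{jx}z_{jx}\le-8\xi_{jx}w_{jx}$. Also, $[\xi]_*\le C(A+B+R)$. Using (3.1), (3.2), (3.9) and $P^*v=\xi+\theta$, we obtain

$$\begin{aligned}A^2&=(v,P\hat z)_*-(v,Pz)_*\\&\le C_\varepsilon RA+CB(A+B+R)+C(\varepsilon A+B+R)[W]_* .\end{aligned}$$

Substituting (3.13) gives

$$A^2\le C(\varepsilon^{1/4}A^2+\varepsilon^{-3/4}AB+\varepsilon^{-7/4}B^2)+C_\varepsilon R(A+B+R).$$

Hence, for small $\varepsilon$,

$$A\le C\varepsilon^{-7/8}B+C_\varepsilon R.\tag{3.14}$$

*Step 4.* We expand $\|v+tPw\|_*^2$, and apply (3.2) to $(v,Pw)_*$ and to $(Pw,Pw)_*$. Since $\omega w\cdot\xi\le0$, equation (3.9) gives

$$\|u^{n+1}\|_*^2\le A^2-t\,\omega w\cdot(2M-t\mathcal A)w+Ct(\varepsilon AB+\varepsilon B^2+RB).$$

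By (3.3), the second term on the right is at most $-ctB^2$. By (3.14), $\varepsilon AB\le C\varepsilon^{1/8}B^2+C_\varepsilon RB$. Taking $\varepsilon$ small and using (3.14) once more, we get

$$\|u^{n+1}\|_*^2\le A^2-\tfrac c2tB^2+C_\varepsilon tR^2\le(1-c_\varepsilon t)A^2+C_\varepsilon tR^2 .$$

The bound on $\|u^n\|_*$ follows by induction. Finally, $cB^2\le\omega w\cdot Mw\le-\omega w\cdot\rho$, so

$$[w]_*\le C[\rho]_*\le C(\|v\|_*+\|f\|_0).\tag{3.15}$$

This last inequality also holds for $\varepsilon=0$. □

*Proof of Theorem 2.1.* We fix $\varepsilon$ as in Proposition 3.1. We write $v=u^n$, $e=u-v$ and $\mathcal E_n=F(u^n)-F(u)$. The inequality $\frac12|e|_1^2\le\mathcal E_n$ follows from the optimality of $u$.

*Step 1.* Following [1], we put $v_J=e$, $v_j=I_{h_j}(v_{j+1}-\tau w_{j+1})$ for $1\le j<J$, $v_0=0$, and $z_j=v_j-v_{j-1}$. Lemma 3.1 in [1] states that $e=Pz$ and $\varphi_j\le z_j\le\psi_j$. By (2.5),

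$$|z_{jx}|\le\operatorname*{osc}_{\mathbb B(x,10h_j)}e+2\sum_{k\ge j}\ \max_{|y-x|\le10h_j}|w_{ky}|.$$

Let $1\le\nu\le J$, and write $e=Q_je+\sum_{k=j}^J(Q_{k+1}-Q_k)e$. The oscillation of $Q_je$ is at most $C\|\nabla e\|_{L^2(\mathbb B(x,\kappa h_j))}$. For fixed $y$, the supports of the $\nabla G_{ky}$ have bounded overlap. By (3.4), and by (3.6) for $k=J$, the terms with $k\le\nu$ therefore contribute at most $C\sqrt\nu$ times the same norm. For $k>\nu$, we use (3.5) and (3.6). We obtain, for every $j$,

$$[z_j]\le C\sqrt\nu\,(|e|_1+[w])+C\sum_{k>\nu}(\bar\alpha_k(e)+[w_k]).\tag{3.16}$$

*Step 2.* Using $\rho=\xi-Mw$ and (2.2), we have

$$\mathcal E_n+\tfrac12|e|_1^2=-\rho\cdot z\le|\xi\cdot w|+C\sqrt\nu\,[w]\max_j[z_j]+\sum_{j>\nu}[\rho_j][z_j].\tag{3.17}$$

For $\nu=J$, inequalities (3.16), (3.17) and (2.4) give

$$\mathcal E_n\le CJ^2t^{-1}(\mathcal E_n-\mathcal E_{n+1}).\tag{3.18}$$

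In particular, $u^n\to u$, so Proposition 3.1 gives $\|e\|_*\le CR$. The last sum in (3.16) is then at most $CR2^{-\varepsilon\nu}$, and the choice $\nu=1$ shows that $[z_j]\le CR$. By (3.15), $[\rho_j]\le CR2^{-\varepsilon j}$. For general $\nu$, inequality (3.17) now yields

$$\mathcal E_n\le C\nu^2t^{-1}(\mathcal E_n-\mathcal E_{n+1})+CR^22^{-\varepsilon\nu}.\tag{3.19}$$

*Step 3.* As long as $\mathcal E_n>0$, let $x_n=\ln(C_0R^2/\mathcal E_n)$, where the constant $C_0$ is chosen so that $x_0\ge1$. Let $\nu=\lceil C'x_n\rceil$, with $C'$ so large that the last term of (3.19) is at most $\mathcal E_n/2$. We use (3.19) if $\nu<J$, and (3.18) otherwise. This gives

$$x_{n+1}\ge x_n+ct\max(x_n^{-2},J^{-2}).$$

Consequently, $x_n^3\ge3ctn$ and $x_n\ge ctn/J^2$, which proves the theorem. □

## 4 Lower bounds

We work on the meshes of Theorem 2.2. With the norm $\langle y\rangle=\max(|y_1|,|y_2|,|y_1-y_2|)$, the support of $\phi_{jx}$ is the hexagon $\langle y-x\rangle\le h_j$.

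The example depends on two integers, $\gamma\ge3$ and $L_0\ge5$, which will be chosen in this order. For $L\ge L_0$, let $y_L=(4h_L,0)$ and

$$O_L=\{y:h_{2L}/3<\langle y-y_L\rangle<h_L/3\},\qquad Z=\mathbf R^2\setminus\bigcup_{L\ge L_0}O_L .$$

The hexagons $\langle y-y_L\rangle\le h_L$ are pairwise disjoint.

By [16, Chapter VI, Theorem 2], there is a function $\tilde d$ comparable to $\operatorname{dist}(\cdot,Z)$ and smooth outside $Z$, whose derivatives of order $i$ are bounded by $C_i\operatorname{dist}(\cdot,Z)^{1-i}$. The constants do not depend on $Z$. We choose $\chi\in C_c^\infty((5/4,7/4))$ with $0\le\chi\le1$ and $\chi=1$ on $[4/3,5/3]$, and we put

$$g_L(y)=\chi\big(-L^{-1}\log_2|y-y_L|\big),\qquad\delta_L=2^{-3(m+1)\gamma L},$$

$$\Psi=\tilde d^{\,m+1},\qquad U=\sum_{L\ge L_0}\delta_Lg_L .$$

For large $L$, the support of $g_L$ lies in $O_L$, at distance at least $h_{2L}$ from $Z$. Also, $\|g_L\|_{C^m}\le C4^{mL}$. Hence, for large $L_0$, we have $0\le U\le\Psi$, and both functions are bounded in $C^m_c(\Omega)$ independently of $\gamma$ and $L_0$. With $f=0$ and $\Phi=-\Psi$, the solution is $u=0$.

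We now fix $L$ with $2L+3\le J$, and move the origin to $y_L$. We call an index $(j,x)$ *free* if $\mathcal D_j(x)\subset O_L$. Let $V_O$ be the span of the $\phi_{Jx}$ with $x\in O_L$. It contains the basis functions of all the free indices.

**Lemma 4.1.** *If $x\in Z$, or if $x\in O_L$ and $(j,x)$ is not free, then $\varphi_j(x)=\psi_j(x)=w_{jx}=0$ in every cycle. If $(j,x)$ is free, then $\operatorname{dist}(\mathcal D_j(x),Z)\ge ch_j$, and $|y|\ge ch_j$ on $\operatorname{supp}\phi_{jx}$.*

*Proof.* If $\mathcal D_j(x)$ meets $Z$, the three numbers vanish. This follows by induction from level $J$ and the definition of $I_{h_j}$.

If $x\in\mathcal N_j\cap O_L$, then $j\ge L+2$. By induction, $\mathcal D_j(x)$ consists of the finest nodes $y$ with $\langle y-x\rangle\le2h_j-2h_J$. It lies in the hexagon $\langle y\rangle\le h_L$, so it meets $Z$ unless $(j,x)$ is free.

Let $(j,x)$ be free. The extreme values of $\langle y\rangle$ on $\mathcal D_j(x)$ belong to $h_j\mathbf Z\pm2h_J$, and hence to $h_J\mathbf Z$. Their distance from $h_L/3$ is therefore at least

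$$\max(h_j/3-2h_J,\ h_J/3)\ge h_j/21 .$$

The same holds for $h_{2L}/3$ if $j\ge2L$. If $j<2L$, the inequality $2h_J<h_{2L}/3$ forces the smallest value to exceed $h_j$, and $h_j-h_{2L}/3\ge h_j/2$. This proves the distance estimate.

For $j<J$, the support of $\phi_{jx}$ lies in the hexagon spanned by $\mathcal D_j(x)$. For $j=J$, we have $\langle y\rangle\ge h_{2L}/3-h_J\ge h_J$ on the support. This proves the last assertion. □

It follows that different rings do not interact. The restriction $v^n\in V_O$ of $u^n$ to the hexagon $\langle y\rangle\le h_L$ is the sequence which the algorithm produces from

$$v^0=\delta_Lg,\qquad g=\Pi_Jg_L,$$

and we have $|u^n|_1\ge|v^n|_1$.

Until the end of the proof of Theorem 2.2, all vectors and matrices are restricted to the free indices. Since $\xi=P^*v^n+Mw$, we have

$$v^{n+1}=v^n-tXv^n+tPM^{-1}\xi,\qquad X=PM^{-1}P^*:V_O\to V_O.\tag{4.1}$$

Let $\mathcal H(v)=\|v/|y|\|_0$. Since $|\nabla g_L|\le C/(L|y|)$, and $h_J$ is small compared with $|y|$ on the support of $g_L$,

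$$|g|_1^2\le C/L,\qquad\mathcal H(g)^2\ge cL.\tag{4.2}$$

In the next two lemmas, the constants are again independent of $\varepsilon$.

**Lemma 4.2.** *(i) For every vector $z$, we have $\mathcal H(Pz)\le C[z]$.*

*(ii) For every $i\ge1$, the inequality $\mathcal H(v)\le C(1+L/i)|v|_1$ holds on a subspace of $V_O$ of codimension at most $i-1$.*

*(iii) Every $v\in V_O$ can be written as $v=Pz$, with*

$$[z]\le C(|v|_1+\mathcal H(v)),\qquad[z]_*\le C\varepsilon^{-1/2}\|v\|_*+C4^{\varepsilon L}\mathcal H(v).$$

*Proof.* (i) By Lemma 4.1, only the levels $j\ge k-C$ contribute to $Pz$ on the annulus $h_k<|y|<2h_k$. The $L^2$ norm of $Pz/|y|$ on this annulus is therefore at most $C\sum_{j\ge k-C}2^{k-j}[z_j]$. Young's inequality gives (i).

(ii) In logarithmic polar coordinates, $v$ is supported in a cylinder of length at most $CL$. On this cylinder, $\mathcal H(v)$ is the $L^2$ norm and $|v|_1$ is the Dirichlet seminorm. The part of $v$ with angular mean zero has $L^2$ norm at most $|v|_1$. It suffices to require that the first $i-1$ sine coefficients of the angular mean vanish.

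(iii) Let $\tilde v_j$ be obtained from $S_jv$ by deleting the coefficients which are not free, and let $z_j=\tilde v_j-\tilde v_{j-1}$. Then $\tilde v_J=v$. Every node of level $j$ in the support of a free function of level $j-1$ is free, so $z$ has only free coefficients. In view of (3.5) and (3.7), it remains to estimate the deleted coefficients.

If $(j,x)$ is not free, then $x$ is within $4h_j$ of one of the two components of $\mathbf R^2\setminus O_L$. If this is the outer component, or if $j\ge2L$, then $v$ vanishes on a fixed fraction of $\mathbb B(x,\kappa h_j)$. In this case, (3.8) gives $|S_jv(x)|\le C\lambda_j(v;x)$.

Otherwise, $j<2L$ and $|x|\le5h_j$. There are boundedly many such nodes on each level. For them, we use (3.8) with $\mathcal O=\{h_j<|y|<2h_j\}$. The squares of the additional terms sum to at most $C\mathcal H(v)^2$, and $\omega_j^{1/2}\le4^{\varepsilon L}$ on these levels. □

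The operator $X$ need not be selfadjoint, so a slow first cycle does not by itself imply slow convergence. We therefore construct an invariant subspace of the adjoint. We complexify $V_O$ and equip it with the scalar product $a$. The preceding estimates extend by taking real and imaginary parts.

**Lemma 4.3.** *Let $\varepsilon$ be sufficiently small, and then $L$ sufficiently large. There is a subspace $Y\subset V_O$, invariant under $X^*$, such that*

$$|X^*\zeta|_1\le CL^{-2}|\zeta|_1,\qquad[M^{-T}P^*\zeta]_*\le C2^L|\zeta|_1\qquad\text{for all }\zeta\in Y.\tag{4.3}$$

*Moreover, some $\zeta\in Y$ with $|\zeta|_1=1$ satisfies $|a(g,\zeta)|\ge c|g|_1$.*

*Proof. Step 1.* The operator $X_0=PP^*$ is positive definite on $V_O$, and

$$a(X_0^{-1}v,v)=\min\{[z]^2:Pz=v\}.$$

By Lemma 4.2 (ii) and (iii), the singular values of $X_0^{-1/2}$ satisfy $\sigma_i(X_0^{-1/2})\le C(1+L/i)$.

We can write $X=X_0^{1/2}X_1X_0^{1/2}$, where $X_1$ is the compression of $M^{-1}$ by the isometry $P^*X_0^{-1/2}$. By (3.3) with $\varepsilon=0$, the matrix $M$ is uniformly bounded and coercive. Hence so are $M^{-1}$, $X_1$ and $X_1^{-1}$. For $T=L^{-2}X^{-1}$, we get $\sigma_{2i-1}(T)\le CL^{-2}\sigma_i(X_0^{-1/2})^2$. Together with Lemma 4.2 (i), this gives

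$$\sigma_i(T)\le C(i^{-2}+L^{-2}),\qquad\operatorname{Re}a(Tv,v)\ge cL^{-2}\mathcal H(v)^2 .$$

By (4.2), $\operatorname{Re}a(Tg,g)\ge c|g|_1^2$. For large $L$, Lemma 5.1 provides a subspace $Y$ with all the required properties, except for the second inequality in (4.3).

*Step 2.* Let $\zeta$ maximize $\|\zeta\|_*$ over the vectors of $Y$ with $|\zeta|_1=1$. We write

$$A=\|\zeta\|_*,\qquad\hat\zeta=M^{-T}P^*\zeta,\qquad B=[\hat\zeta]_*.$$

Since $P\hat\zeta=X^*\zeta\in Y$, maximality gives $\|P\hat\zeta\|_*\le A|X^*\zeta|_1\le CL^{-2}A$. As $M^T\hat\zeta=P^*\zeta$, inequalities (3.3) and (3.2) give

$$cB^2\le|(\zeta,P\hat\zeta)_*|+C\varepsilon AB\le CL^{-2}A^2+C\varepsilon AB .$$

Hence $B\le C\varepsilon A$ if $L\ge1/\varepsilon$. It follows that $[P^*\zeta]_*\le C\varepsilon A$ on the free indices.

We now write $\zeta=Pz$ as in Lemma 4.2 (iii), and use $\mathcal H(\zeta)\le CL$. By (3.2),

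$$A^2=(\zeta,Pz)_*\le C\varepsilon A[z]_*\le C\varepsilon^{1/2}A^2+CAL4^{\varepsilon L}.$$

For small $\varepsilon$, this gives $A\le C2^L$. Thus $\|\cdot\|_*\le C2^L|\cdot|_1$ on $Y$. By (3.3), the matrix $M^{-T}$ is bounded in $[\cdot]_*$, and (3.1) completes the proof. □

*Proof of Theorem 2.2.* We fix $\varepsilon$ as in Proposition 3.1 and Lemma 4.3.

*Step 1.* We show that $\xi_{jx}=0$ in every cycle, for all the free indices with $j<\gamma L$.

Since $f=0$, inequalities (2.4) and (3.15) give $|v^n|_1+[w]\le C\delta_L$. Proposition 3.1 gives $\|v^n\|_*+[w]_*\le C$. Therefore

$$\bar\alpha_k(v^n)+[w_k]\le C\min(\delta_L,2^{-\varepsilon k})\le C\delta_L^{1/2}2^{-\varepsilon k/2}.$$

By (3.6), it follows that $\|v^n\|_{L^\infty}+\sum_k[w_k]\le C\delta_L^{1/2}$. For the indices in question, (2.5) and Lemma 4.1 then give

$$\min(\psi_j(x),-\varphi_j(x))\ge ch_j^{m+1}-C\delta_L^{1/2}\ge c\delta_L^{1/3}-C\delta_L^{1/2}>|w_{jx}|,$$

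provided that $L_0$ is large. By (2.2), $\xi_{jx}=0$.

*Step 2.* Let

$$\Lambda_n=\max\{|a(v^n,\zeta)|:\zeta\in Y,\ |\zeta|_1=1\}.$$

Then $\Lambda_0\ge c_1|v^0|_1$ and $\Lambda_n\le|v^n|_1$. We also have $[\xi]\le C|v^n|_1\le C|v^0|_1$. By Step 1 and (4.3), every unit vector $\zeta\in Y$ satisfies

$$|a(PM^{-1}\xi,\zeta)|\le2^{-\varepsilon\gamma L}[\xi]\,[M^{-T}P^*\zeta]_*\le C2^{(1-\varepsilon\gamma)L}|v^0|_1 .$$

Since $Y$ is invariant under $X^*$, equation (4.1) gives

$$\Lambda_{n+1}\ge(1-CtL^{-2})\Lambda_n-Ct2^{(1-\varepsilon\gamma)L}|v^0|_1.$$

Consequently, for large $L$,

$$|v^n|_1\ge\Big(c_1e^{-C_1tn/L^2}-Ctn\,2^{(1-\varepsilon\gamma)L}\Big)|v^0|_1 .\tag{4.4}$$

The constants here do not depend on $\gamma$ or $L_0$. If $J<\gamma L$, the negative term is absent.

We choose $\gamma$ so that $2^{1-\varepsilon\gamma}\le e^{-C_1-1}$, and then take $L_0$ large. If $tn\le L^3$, the negative term in (4.4) is then at most half of the positive one. By (4.2) and Lemma 4.2 (ii), $|v^0|_1\ge c\delta_LL^{-1/2}$. We conclude that

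$$|u^n|_1\ge c\,e^{-C(L+tn/L^2)}\qquad\text{if }tn\le L^3\text{ or }J<\gamma L.\tag{4.5}$$

*Step 3.* Given $n$ and $J\ge J_0=2L_0+3$, we take

$$L=\min\big(L_0+\lceil(tn)^{1/3}\rceil,\ \lfloor(J-3)/2\rfloor\big).$$

If the minimum is the first number, then $tn\le L^3$. If it is the second, then $J\le2L+4<\gamma L$. In both cases (4.5) applies, and

$$L+tn/L^2\le C\big(1+(tn)^{1/3}+tn/J^2\big).\qquad□$$

In three dimensions, we replace the rings by lattices of small holes, with the critical scaling of Cioranescu and Murat [6].

*Proof of Theorem 2.3.* For $L\ge3$, let now $y_L=(4h_L,0,0)$ and $O_L=y_L+[-h_L,h_L]^3$. These cubes are disjoint. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ for $|y|\le1/2$. We put

$$g_L(y)=\chi\Big(\frac{y-y_L}{h_L}\Big)\prod_{z\in h_{2L}\mathbf Z^3}\Big(1-\chi\Big(\frac{y-z}{h_{4L}}\Big)\Big),\qquad\Psi=\sum_{L\ge3}2^{-(4m+1)L}g_L .$$

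Then $\Psi\in C_c^m(\Omega)$ and $u=0$. Let $4L\le J$. The cube $O_L$ contains at most $C8^L$ holes, and each contributes at most $Ch_{4L}$ to the Dirichlet integral. Hence

$$|\Pi_Jg_L|_1^2\le Ch_L,\qquad\|\Pi_Jg_L\|_0^2\ge ch_L^3 .$$

At a zero of $\psi$, all the functions $\varphi_j$, $\psi_j$ and $w_j$ vanish, by induction from level $J$. Since $\varphi_j\le0\le\psi_j$, every basis function with a nonzero correction vanishes there too. Such a function is therefore supported either inside or outside $O_L$. In the first case its level exceeds $2L$, because the coarser nodes in $O_L$ are zeros of $\psi$.

Thus the restriction $v^n$ of $u^n$ to $O_L$ satisfies (2.4) by itself. For the corrections inside $O_L$, we get

$$\|v^{n+1}-v^n\|_0\le Ct\sum_{j>2L}h_j(w\cdot Dw)^{1/2}\le Ch_{2L}t^{1/2}\big(|v^n|_1^2-|v^{n+1}|_1^2\big)^{1/2}.$$

Summing and using the Cauchy–Schwarz inequality, we obtain

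$$\|v^n-v^0\|_0\le Ch_{2L}(tn)^{1/2}|v^0|_1\le C2^{-L}(tn)^{1/2}\|v^0\|_0 .$$

If $tn\le c_24^L$ with $c_2$ small, it follows that $|u^n|_1\ge c\|v^0\|_0\ge c2^{-(4m+3)L}$. We take the least $L\ge3$ such that $tn\le c_24^L$. Then $4^L\le C(1+tn)$, and the assumptions $J\ge12$ and $tn\le c2^{J/2}$ ensure that $4L\le J$. □

We end by comparing these results with the earlier estimates, for fixed $r$, $s$ and $I$. By Theorems 2.1 and 2.2, the number of cycles needed to reach the error $e^{-k}$ in the plane, for large $k$ and $J$, is in the worst case over regular data with bounded $R$ of order

$$\begin{cases}k\min(k,J)^2&\text{for Algorithms 2.1 and 2.2,}\\ Jk\min(k,J)^2&\text{for Algorithms 2.3 and 2.4.}\end{cases}$$

The bounds in [1] are $kJ^3$ and $kJ^4$. The factor $J$ between the two pairs of algorithms appears there as a ratio of upper bounds. Our example shows that it is attained on one fixed problem.

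To reach the error $h_J$ from a fixed initial function, the standard V-cycle needs of the order of $J^3$ cycles in the worst planar case. In three dimensions, by Theorem 2.3, it can need at least $ch_J^{-1/6}$ cycles for fixed $C^2$ data.

Both examples use obstacles which touch. We do not know whether the exponent $1/3$ is sharp for obstacles which are strictly separated in $\Omega$. We have not proved an upper bound independent of $J$ in three dimensions, or for non-quadratic functionals.

## 5 Appendix

We use the following theorem of Lidskii (see [8, Chapter V, §2]). If $T$ is a trace class operator on a separable complex Hilbert space and $\operatorname{Re}(Tv,v)\ge0$ for all $v$, then the root vectors of $T$, including those of the eigenvalue zero, span a dense subspace.

**Lemma 5.1.** *For any $c_0,C_0>0$, there is $c_1>0$ with the following property. Let $T$ be an operator on a finite-dimensional complex Hilbert space, and let $g$ be a unit vector, such that*

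$$\operatorname{Re}(Tv,v)\ge0\ \text{ for all }v,\qquad\operatorname{Re}(Tg,g)\ge c_0,\qquad\sigma_i(T)\le C_0i^{-2}+c_1\ \text{ for all }i.$$

*Then there is a subspace $Y$, invariant under $T^*$, on which $\|T^*\zeta\|\ge c_1\|\zeta\|$, and which contains a unit vector $\zeta$ with $|(g,\zeta)|\ge c_1$.*

*Proof.* Suppose that there are counterexamples $T_\nu,g_\nu$ with $c_1=1/\nu$, $\nu=1,2,\dots$. We orthonormalize the list consisting of $g_\nu$, the first left and right singular vectors of $T_\nu$, the second ones, and so on, omitting dependent vectors. This identifies each space with an initial coordinate subspace of $\ell^2$, and $g_\nu$ with the first coordinate vector $g$. We extend $T_\nu$ by zero.

If $\pi_k$ is the projection onto the first $2k+1$ coordinates, then

$$\|T_\nu-\pi_kT_\nu\pi_k\|\le2(C_0k^{-2}+1/\nu).$$

By a diagonal argument, a subsequence converges in norm to an operator $T$. It satisfies $\sigma_i(T)\le C_0i^{-2}$, $\operatorname{Re}(Tv,v)\ge0$ and $Tg\ne0$.

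By Lidskii's theorem, some root vector $\zeta'$ of $T^*$ satisfies $(Tg,\zeta')\ne0$. Since $\|(T^*+\lambda)^{-1}\|\le1/\lambda$ for $\lambda>0$, the root vectors of the eigenvalue zero lie in $\ker T^*$. Thus $\zeta=T^*\zeta'$ is a root vector of a nonzero eigenvalue, and $(g,\zeta)\ne0$.

Take a small circle around this eigenvalue which separates it from zero and from the rest of the spectrum. For large $\nu$, the Riesz projections $\mathcal P_\nu$ of $T_\nu^*$ for this circle are defined, and they converge in norm to that of $T^*$. Their ranges $Y_\nu$ are invariant under $T_\nu^*$ and lie in the original spaces. The inverse of $T_\nu^*$ on $Y_\nu$ is

$$\frac1{2\pi i}\oint z^{-1}(z-T_\nu^*)^{-1}\,dz,$$

which is bounded uniformly in $\nu$. Finally, $\mathcal P_\nu\zeta\to\zeta$. For large $\nu$, the subspace $Y_\nu$ therefore has all the stated properties, which is a contradiction. □
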